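\documentclass[a4paper,12pt]{article}
\usepackage[margin=20mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lem}{Lemma}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{\bf Pseudo-Observations for Multivariate Survival Data:\\ Uniform Limit Theory and Optimal Normal Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regression on jackknife pseudo-observations gives direct estimates of covariate effects on a joint survival probability. \citet{TMB} obtained consistency and asymptotic normality of such estimates for two failure times and a fixed time point. We strengthen this theorem for both the Dabrowska estimator and the estimator of Lin and Ying. We allow any number of failure times, with an arbitrary joint distribution, and show that the regression estimate converges weakly as a process in the time points. This covers time points selected from the data. With a jackknife variance estimator, the Studentized estimate satisfies a Berry--Esseen bound of the optimal order $n^{-1/2}$, with no smoothness condition on the failure or censoring distributions. In logistic regression, it remains asymptotically normal with $o(\sqrt n)$ covariates. Finally, we show that the ordinary sandwich estimator cannot be used in these results: with Dabrowska pseudo-observations and a correct model, the limiting coverage of its confidence intervals can be arbitrarily close to zero.
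\end{abstract}

{\bf keywords:} Berry--Esseen bound; Censoring; Dabrowska estimator; Generalized estimating equations; Jackknife.

\section{Introduction}
In the pseudo-observations approach of \citet{AKR}, a censored response is replaced by the jackknife pseudo-value of a marginal estimator, and a regression model is then fitted as if the data were complete. Its theory for a single failure time is due to \citet{Graw}, \citet{JM} and \citet{OPP17}. For estimators of Kaplan--Meier type, the ordinary sandwich variance estimator is conservative \citep{JM,O24}. Corrected variance estimators and the bootstrap are studied by \citet{OPP18} and \citet{MOD}.

The closest work to ours is that of \citet{TMB}, who introduced pseudo-observations based on the bivariate estimators of \citet{Dab} and \citet{LY}. Their Theorem~1 states consistency and asymptotic normality at one fixed bivariate time point. It gives no rate and does not cover their data-dependent choice of time points. More than two failure times are mentioned as a possible extension. \citet{Plane} extend the bivariate theory to a two-step estimator for Lehmann models, again at fixed time points. Both papers use the ordinary sandwich estimator.

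The argument of \citet{TMB} appeals to the theory of \citet{OPP17}. That theory requires a norm in which the estimating functional is twice Fr\'echet differentiable and the empirical distribution converges quickly. On a single time axis, a $p$-variation norm has both properties. For the Dabrowska estimator, \citet{TMB} leave the norm unspecified and compute the derivative for continuous failure times.

We take a route that needs no such norm. In every dimension, the Dabrowska estimator turns out to be a geometrically convergent series of $V$-statistics with bounded kernels. Its derivatives of all orders along mixtures are therefore bounded, whatever the distribution of the data. We turn these bounds into finite-sample expansions by inserting the observations one at a time, a device used by \citet{JT} for nonlinear functionals of empirical measures. This leads to a limit theorem that is uniform in time (Theorem~\ref{thm:main}), an optimal rate of normal approximation (Theorem~\ref{thm:BE}), and a limit theorem with a growing number of covariates (Theorem~\ref{thm:p}). To our knowledge, all three are new already for two failure times, as is the failure of the sandwich estimator in Theorem~\ref{thm:sand}.

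\section{Methods}
\subsection{The setting}
Let $T=(T_1,\ldots,T_d)$ and $C=(C_1,\ldots,C_d)$ be vectors of positive failure and censoring times. Their distributions may have atoms and singular parts, and ties of any kind are allowed. Put $Y_j=\min(T_j,C_j)$, $\Delta_j=1(T_j\le C_j)$ and $X=(Y,\Delta)$, and write $x=(y,e)$ for a value of $X$. We observe $n$ independent copies $W_i=(X_i,Z_i)$ of $W=(X,Z)$, where $Z$ contains the covariates. The law of $W$ is $P$, the empirical law is $P_n$, and $Qf=\int f\,dQ$. Inequalities between vectors are coordinatewise, and $|\cdot|$ is the Euclidean or operator norm. The joint survival function $S(t)=P(T>t)$ is considered on a rectangle $[0,\tau]\subset\R^d$.

\subsection{Nonparametric estimators of the multivariate survival function}\label{sec:est}
(1) For $J\subseteq I\subseteq\{1,\ldots,d\}$ and $s=(s_j)_{j\in I}$, let
\[
R_{I,J}(s)=\{x:\ y_j\ge s_j\text{ for all }j\in I,\quad (y_j,e_j)\ne(s_j,1)\text{ for all }j\in J\}.
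\]
The Dabrowska estimator, written as a product of iterated odds ratios \citep{Dab,Gill}, is
\begin{equation}\label{eq:dab}
\hat S(t)=\prod_{I\ne\emptyset}\ \prod_{s\in(0,t_I]}\ \prod_{J\subseteq I}P_n\{R_{I,J}(s)\}^{(-1)^{|I\setminus J|}}.
\end{equation}
The innermost product equals one unless every $s_j$ is an observed failure time in coordinate $j$. Singletons $I$ contribute the marginal Kaplan--Meier estimators. For $d=2$, the set $I=\{1,2\}$ contributes the usual cross-ratio term.

(2) If $C_1=\cdots=C_d$, the Lin and Ying estimator is $\hat S(t)=P_n(Y>t)/\hat G(\max_jt_j)$. Here $\hat G$ is the Kaplan--Meier estimator of the censoring distribution based on $(\max_jY_j,\min_j\Delta_j)$, with failures preceding censorings at ties. If instead $C_1,\ldots,C_d$ are independent, the denominator is replaced by $\prod_j\hat G_j(t_j)$, as proposed by \citet{TMB}. Whenever one of these two versions is used, the corresponding form of censoring is assumed.

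Each estimator has the form $\phi_t(P_n)$, where the functional $\phi_t$ is constructed in Lemma~\ref{lem:series}. With $\delta_x$ denoting a point mass, define
\[
\psi_t(Q;x)=\phi_t(Q)+\frac{d}{du}\phi_t\big(Q+u(\delta_x-Q)\big)\Big|_{0+},\qquad
\ddot\phi_t(Q;x,x')=\frac{d}{du}\psi_t\big(Q+u(\delta_{x'}-Q);x\big)\Big|_{0+}.
\]
These are the uncentered influence function and the second-order influence function. We omit the argument $Q$ when $Q=P$.

\subsection{The multivariate pseudo-observations approach}
\begin{definition}
The $i$th pseudo-observation is $\hat\theta_i(t)=n\hat S(t)-(n-1)\hat S^{-i}(t)$, where $\hat S^{-i}$ is computed without subject $i$. For $j\ne i$, $\hat\theta_i^{-j}(t)$ is the pseudo-observation of subject $i$ in the sample without subject $j$.
\end{definition}

Let $\cT$ be any set of $k$-tuples $\bt=(t^1,\ldots,t^k)$ of points in $[0,\tau]$. Stacking over the $k$ points gives vectors $\hat\theta_i(\bt)$, $\psi_\bt$, $\ddot\phi_\bt$ and $f_\bt(T)=(1(T>t^l))_{l\le k}$. Given a mean model $\mu(\beta,z)\in\R^k$ with $\beta\in\R^p$, and a $p\times k$ weight matrix $A(\beta,z)$, we solve
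\begin{equation}\label{eq:gee}
U_\bt(\beta)=\sum_{i=1}^nA(\beta,Z_i)\{\hat\theta_i(\bt)-\mu(\beta,Z_i)\}=0 .
\end{equation}
Generalized estimating equations with working covariance $V$ correspond to $A=(\partial\mu)^TV^{-1}$, where $\partial$ is the derivative in $\beta$. The target $\beta_\bt^*$ is a zero of
\[
u_\bt(\beta)=E\big[A(\beta,Z)\{f_\bt(T)-\mu(\beta,Z)\}\big].
\]
The true parameter of a correct model is such a zero, but we do not require the model to be correct.

To estimate the variance of a solution $\hat\beta_\bt$, we jackknife the estimating function, in the spirit of \citet{LDZ}, and recompute the pseudo-observations after each deletion. Deleting subject $j$ reduces $U_\bt(\hat\beta_\bt)$ by
\begin{equation}\label{eq:xihat}
\hat\xi_{\bt,j}=A(\hat\beta_\bt,Z_j)\{\hat\theta_j(\bt)-\mu(\hat\beta_\bt,Z_j)\}+\sum_{i\ne j}A(\hat\beta_\bt,Z_i)\{\hat\theta_i(\bt)-\hat\theta_i^{-j}(\bt)\}.
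\end{equation}
With $\hat M_\bt=-n^{-1}\partial U_\bt(\hat\beta_\bt)$, we set
\[
\hat\Omega_\bt=\hat M_\bt^{-1}\Big(\frac1n\sum_{j=1}^n\hat\xi_{\bt,j}\hat\xi_{\bt,j}^T\Big)\hat M_\bt^{-T}.
\]
No influence function has to be derived in order to compute $\hat\Omega_\bt$. The ordinary sandwich estimator omits the sum in \eqref{eq:xihat}.

\subsubsection{Theoretical properties}
We use the following conditions, for some $\eta>0$.
\begin{enumerate}
\item[(C1)] $C$ is independent of $(T,Z)$, and $P(Y>\tau)\ge\eta$.
\item[(C2)] $A$ and $A\mu$ are continuously differentiable in $\beta$ on a compact convex set $\Theta$. On this set, $|A|+|A\mu|\le L_0(Z)$ and $|\partial A|+|\partial(A\mu)|\le L_1(Z)$, where $EL_0^2+EL_1<\infty$. If $\cT$ is infinite, then also $EL_1^2<\infty$.
\item[(C3)] For every $\bt\in\cT$, the ball of radius $\eta$ about $\beta_\bt^*$ lies in $\Theta$, and $M_\bt=-\partial u_\bt(\beta^*_\bt)$ is invertible with $|M_\bt^{-1}|\le1/\eta$.
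\end{enumerate}
For the logit link with identity working covariance, (C2) holds if $E|Z|^4<\infty$, and $E|Z|^2<\infty$ suffices for finite $\cT$. Define
\[
\xi_{\beta,\bt}(x,z)=A(\beta,z)\{\psi_\bt(x)-\mu(\beta,z)\}+E\big[A(\beta,Z)\ddot\phi_\bt(X,x)\big],
\]
and let $\xi_\bt=\xi_{\beta^*_\bt,\bt}$, $\Sigma_\bt=P\xi_\bt\xi_\bt^T$ and $\Omega_\bt=M_\bt^{-1}\Sigma_\bt M_\bt^{-T}$. The results of this section hold for each estimator in Section~\ref{sec:est}.

\begin{theorem}\label{thm:main}
Let $d\ge1$ and assume (C1)--(C3). For every sufficiently small $\rho>0$, with probability tending to one, \eqref{eq:gee} has exactly one solution $\hat\beta_\bt$ within distance $\rho$ of $\beta_\bt^*$, simultaneously for all $\bt\in\cT$. Moreover,
\begin{equation}\label{eq:main}
\sup_{\bt\in\cT}\big|\hat\beta_\bt-\beta_\bt^*-M_\bt^{-1}P_n\xi_\bt\big|=o_P(n^{-1/2}),\qquad
\sup_{\bt\in\cT}|\hat\Omega_\bt-\Omega_\bt|=o_P(1).
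\end{equation}
The process $\sqrt n(\hat\beta_\bt-\beta_\bt^*)$ converges weakly in $\ell^\infty(\cT)^p$ to a tight centered Gaussian process with covariance $M_\bt^{-1}(P\xi_\bt\xi_{\bt'}^T)M_{\bt'}^{-T}$.
\end{theorem}

For $d=2$, a single time point and a correct model, the limit is the one in Theorem~1 of \citet{TMB}. For $k=1$ and a continuum of time points, we obtain the limit of a whole coefficient surface, a multivariate counterpart of the temporal process regression of \citet{FYK}. Time points placed at empirical percentiles are covered by the following consequence.

\begin{cor}\label{cor}
Assume (C1)--(C3), and let $\hat\bt\in\cT$ converge in probability to $\bt_0\in\cT$. Suppose that $\bt\mapsto\beta_\bt^*$ is continuous at $\bt_0$ and that no $Y_j$ has an atom at a coordinate of $\bt_0$. Then $\sqrt n(\hat\beta_{\hat\bt}-\beta^*_{\hat\bt})\xrightarrow{d}N(0,\Omega_{\bt_0})$, and $\hat\Omega_{\hat\bt}\to\Omega_{\bt_0}$ in probability.
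\end{cor}

We now fix $\bt$ and drop it from the notation. For a unit vector $v$, let
\[
\Lambda_n=\frac{\sqrt n\,v^T(\hat\beta-\beta^*)}{(v^T\hat\Omega v)^{1/2}},
\]
with $\Lambda_n=0$ if this expression is undefined.

\begin{theorem}\label{thm:BE}
Assume (C1), (C3) and $v^T\Omega v\ge\eta$. Suppose that $A$, $A\mu$ and each of their derivatives in $\beta$, of every order, are bounded on $\Theta$ uniformly in $z$. Then, for all $n$,
\[
\sup_{s\in\R}|P(\Lambda_n\le s)-\Phi(s)|\le Kn^{-1/2},
\]
where $\Phi$ is the standard normal distribution function. The constant $K$ and the radius $\rho$ defining $\hat\beta$ depend only on $d,k,p,\eta$ and these bounds.
\end{theorem}

The boundedness condition holds for the logit, probit and cloglog links with bounded covariates and a fixed working covariance. The order $n^{-1/2}$ cannot be improved. Indeed, take $k=1$, $A=1$, $\mu=\beta$, $S(t)=1/2$ and no censoring up to $\tau$. The pseudo-observations are then the survival indicators. Thus $\Lambda_n$ is a function of a binomial variable, and it has an atom of mass at least a constant times $n^{-1/2}$.

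For logistic regression, the number of covariates may grow under the condition $p^2/n\to0$ that is familiar from uncensored data \citep{Portnoy}.

\begin{theorem}\label{thm:p}
Let $k=1$, $\mu(\beta,z)=\{1+\exp(-\beta^Tz)\}^{-1}$ and $A(\beta,z)=z\in\R^p$. Allow $P$, $p$ and $v$ to depend on $n$, with $d$, $\eta$ and $K_0$ fixed. Assume (C1), $|Z|^2\le K_0p$, and $E(b^TZ)^4\le K_0$ for all unit vectors $b$. Assume also that $v^T\Omega v$ and the eigenvalues of $M$ are at least $\eta$. If $p^2/n\to0$, then \eqref{eq:gee} has a unique solution with probability tending to one, $|\hat\beta-\beta^*|=O_P(\sqrt{p/n})$, and $\Lambda_n\xrightarrow{d}N(0,1)$.
\end{theorem}

Appendix A develops the expansions of the pseudo-observations. Theorem~\ref{thm:main} and Corollary~\ref{cor} are proved in Appendix B, and Theorems~\ref{thm:BE} and~\ref{thm:p} in Appendix C.

\section{The ordinary sandwich estimator}
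The univariate theory suggests that omitting the sum in \eqref{eq:xihat} can only lengthen confidence intervals. For the Dabrowska estimator this is false, and the error has no bound.

\begin{theorem}\label{thm:sand}
Let $d=2$ and $k=1$, and use the Dabrowska estimator, the logit link and $V=1$. For every $\kappa>0$ there is a distribution satisfying (C1)--(C3) with the following properties.
\begin{enumerate}
\item $T$ and $C$ have bounded densities, $C_1$ and $C_2$ are independent, $Z$ is a bounded scalar, and the logistic model with intercept and slope is correct.
\item The asymptotic variance of the estimated slope is more than $\kappa$ times the probability limit of its ordinary sandwich estimator.
\end{enumerate}
Consequently, at any nominal level, the limiting coverage of the ordinary Wald interval can be arbitrarily close to zero.
\end{theorem}

The example is given in Appendix D. In the same example, Theorem~\ref{thm:BE} shows that the interval based on $\hat\Omega$ has coverage error $O(n^{-1/2})$.

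\section{Discussion}
We have shown that pseudo-observation regression is valid for any number of failure times and uniformly over time points, and we have determined the order of its normal approximation error. The proofs use only two properties of the underlying estimator, given in Lemmas~\ref{lem:series} and~\ref{lem:unb}. Both are preserved when $\phi_t$ is integrated against a fixed finite signed measure on $[0,\tau]$. Theorems~\ref{thm:main} and~\ref{thm:BE} therefore also apply to restricted means of $\min_jT_j$ and $\max_jT_j$, with constants that depend on the total variation of that measure.

Some limitations remain. We retain the assumption that censoring is independent of the covariates, and our constants deteriorate as $d$ grows or $\eta$ decreases. A direct computation of $\hat\Omega$ takes order $n^2$ evaluations of $\hat S$. Finally, the example behind Theorem~\ref{thm:sand} has heavy censoring. It is compatible with the good coverage in the simulations of \citet{TMB}, but it shows that the ordinary sandwich estimator carries no general guarantee.

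\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{Appendix \Alph{section}}
\renewcommand{\thesubsection}{\Alph{section}.\arabic{subsection}}

\section{}
Section~\ref{A1} gives probability bounds for functionals with bounded derivatives. Section~\ref{A2} shows that our estimators are of this kind, and Section~\ref{A3} computes the conditional expectation of their influence functions. Section~\ref{A4} then expands the pseudo-observations. The letter $K$ denotes constants that may change from line to line, and outer probability is understood where needed.

\subsection{Smooth functionals}\label{A1}
\begin{definition}
A functional $\Psi$ of probability measures is \emph{smooth} if there are bounded, jointly measurable kernels $\Psi^{(r)}(Q;w_1,\ldots,w_r)$, $r\ge0$, with $\Psi^{(0)}=\Psi$, such that along every segment $Q_u=Q+u(Q'-Q)$, $0\le u\le1$,
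\[
\frac{d}{du}\Psi^{(r)}(Q_u;w_1,\ldots,w_r)=\int\Psi^{(r+1)}(Q_u;w_1,\ldots,w_r,w)\,(Q'-Q)(dw).
\]
A family is \emph{uniformly smooth} if, for each $r$, the kernels of order $r$ have a common bound. Smoothness on a subset means that these requirements hold at the measures in that subset.
\end{definition}

Every kernel of a smooth functional is Lipschitz in the total variation norm $\|\cdot\|$, and Taylor's formula gives
\begin{equation}\label{eq:taylor}
|\Psi(Q')-\Psi(Q)-(Q'-Q)\Psi^{(1)}(Q;\cdot)|\le K\|Q'-Q\|^2 .
\end{equation}
The influence function is $\dot\Psi(Q;w)=(\delta_w-Q)\Psi^{(1)}(Q;\cdot)$.

By the product and chain rules, smoothness is preserved under sums, products and composition with a function that is $C^\infty$ near the closure of the range. If $\Psi(\cdot\,;w)$ is a uniformly smooth family, then $P\Psi(Q;\cdot)$ and $Q\Psi(Q;\cdot)$ are smooth in $Q$. The latter has first kernel $\Psi(Q;w')+\int\Psi^{(1)}(Q;w,w')Q(dw)$. We also use a cutoff rule. Let $\Gamma$ be a vector of smooth functionals, let $O$ be open, and let $\Psi$ be smooth on $\{Q:\Gamma(Q)\in O\}$. If $\chi$ is $C^\infty$ with compact support in $O$, then $\chi(\Gamma)\Psi$, extended by zero, is smooth. In all these operations, the new bounds depend only on the old bounds and the functions applied.

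\begin{lem}\label{lem:mom}
Let $\Psi$ be smooth and $\dot\Psi=\dot\Psi(P;\cdot)$. For $q\ge2$,
\begin{equation}\label{eq:mom}
\|\Psi(P_n)-\Psi(P)\|_q\le K\sqrt{q/n},\qquad \|\Psi(P_n)-\Psi(P)-P_n\dot\Psi\|_q\le Kq/n .
\end{equation}
If $P\dot\Psi^2=1$, then also
\begin{equation}\label{eq:be}
\sup_s\big|P\big(\sqrt n\{\Psi(P_n)-\Psi(P)\}\le s\big)-\Phi(s)\big|\le Kn^{-1/2}.
\end{equation}
Here $K$ depends only on the bounds for the kernels of orders one to three.
\end{lem}

\begin{proof}
We use the inequality $\|\sum_iD_i\|_q^2\le(q-1)\sum_i\|D_i\|_q^2$ for martingale differences \citep{Rio}. Following \citet{JT}, interpolate between $P$ and $P_n$ by $Q_i=n^{-1}\sum_{l\le i}\delta_{W_l}+(1-i/n)P$. Put $D(Q;w)=(\delta_w-P)\Psi^{(1)}(Q;\cdot)$. Since $Q_i-Q_{i-1}=(\delta_{W_i}-P)/n$, \eqref{eq:taylor} gives
\[
\Big|\Psi(Q_m)-\Psi(P)-\frac1n\sum_{i\le m}D(Q_{i-1};W_i)\Big|\le K/n,\qquad m\le n.
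\]
The summands are bounded martingale differences, so $\|\Psi(Q_m)-\Psi(P)\|_q\le K\sqrt{q/n}$ for every $m\le n$. Applying this bound to $D(\cdot\,;w)$, and conditioning on $W_i=w$, we obtain
\begin{equation}\label{eq:D}
\|D(Q_{i-1};W_i)-\dot\Psi(W_i)\|_q\le K\sqrt{q/n}.
\end{equation}
The variables in \eqref{eq:D} are again martingale differences. A second application of the martingale inequality completes the proof of \eqref{eq:mom}.

For \eqref{eq:be} we use Theorem~2.1 of \citet{CS}. Let $H=\sum_ig_i$, where $g_i$ is a centered function of $W_i$ and $EH^2=1$. Let $R$ be any function of the sample, and let $R_i$ be any function of the sample without $W_i$. That theorem gives
\[
\sup_s|P(H+R\le s)-\Phi(s)|\le6.1\sum_iE|g_i|^3+E|HR|+\sum_iE|g_i(R-R_i)|.
\]
Take $g_i=n^{-1/2}\dot\Psi(W_i)$. Let $R$ and $R_i$ be the values of $\sqrt n\{\Psi(Q)-\Psi(P)-Q\dot\Psi\}$ at $Q=P_n$ and at $Q=Q^i:=P_n-(\delta_{W_i}-P)/n$, respectively. By \eqref{eq:mom}, $\|R\|_2\le Kn^{-1/2}$. By \eqref{eq:taylor},
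\[
R-R_i=n^{-1/2}\{D(Q^i;W_i)-\dot\Psi(W_i)\}+O(n^{-3/2}).
\]
The pair $(Q^i,W_i)$ has the law of $(Q_{n-1},W_n)$, so \eqref{eq:D} gives $\|R-R_i\|_2\le K/n$. By the Cauchy--Schwarz inequality, each of the three terms is $O(n^{-1/2})$.
\end{proof}

\subsection{The estimating functionals}\label{A2}
Let $\cE=\{x:y>\tau\}$. For $t,t'\in[0,\tau]$, let
\[
B(t,t')=\{x:\ 1(y_j\le t_l)\ne1(y_j\le t'_l)\text{ for some }j,l\le d\}.
\]
\begin{definition}
Functionals $\phi_t$, $t\in[0,\tau]$, on $\{Q:Q(\cE)>0\}$ form a \emph{series family} if $\phi_t(Q)=\sum_{m\ge0}\int g_{m,t}\,dQ^m$ for jointly measurable kernels $g_{m,t}(x_1,\ldots,x_m)$ such that:
\begin{enumerate}
\item[(a)] $g_{m,t}=0$ if some $x_l\in\cE$;
\item[(b)] $|g_{m,t}|\le c_m$, where $\sum_mc_mr^m<\infty$ for every $0\le r<1$;
\item[(c)] $g_{m,t}=g_{m,t'}$ if no $x_l$ lies in $B(t,t')$.
\end{enumerate}
\end{definition}

The $m$th term is bounded by $c_m\{1-Q(\cE)\}^m$. Sums, products and exponentials of series families are series families. To see this, multiply the kernels as tensors and collect terms of equal order. Properties (a) and (c) persist. The new majorant in (b) is the sum, product or exponential of the old power series, and so it converges for $r<1$.

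\begin{lem}\label{lem:series}
For each estimator in Section~\ref{sec:est} there is a series family, with $c_m$ depending only on $m$ and $d$, such that $\phi_t(Q)$ equals the estimator computed from $Q$ whenever $Q$ is finitely supported and $Q(\cE)>0$.
\end{lem}

\begin{proof}
For the Dabrowska estimator, set $g_{0,t}=0$ and, for $m\ge1$,
\[
g_{m,t}(x_1,\ldots,x_m)=-\frac1m\sum_{I\ne\emptyset}\ \sum_{s\in(0,t_I]}\Big[\sum_{J\subseteq I}(-1)^{|I\setminus J|}\,1\{x_1,\ldots,x_m\notin R_{I,J}(s)\}\Big].
\]
Suppose that, for some $j\in I$, none of $x_1,\ldots,x_m$ has a failure at $s_j$ in coordinate $j$. Then the terms $J$ and $J\cup\{j\}$ cancel, and the bracket is zero. Hence at most $m^{|I|}$ values of $s$ contribute, and
\[
|g_{m,t}|\le\sum_I(2m)^{|I|}=(2m+1)^d.
\]
The coordinates of a contributing $s$ are times recorded in $x_1,\ldots,x_m$, which gives (c). Property (a) holds because $\cE\subseteq R_{I,J}(s)$. For finitely supported $Q$, the sum over $s$ can be restricted to a fixed finite grid. The identity $\log Q(R)=-\sum_{m\ge1}Q(R^c)^m/m$ then shows that $\sum_m\int g_{m,t}\,dQ^m$ is the logarithm of \eqref{eq:dab}, with $Q$ in place of $P_n$. We take $\phi_t$ to be the exponential of this series.

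For the Lin and Ying estimator, write $Y^*=\max_jY_j$ and $t^*=\max_jt_j$. Let $\hat S_*$ be the Kaplan--Meier estimator for $\max_jT_j$, based on $(Y^*,\min_j\Delta_j)$. The product of the two Kaplan--Meier estimators telescopes to $\hat S_*(s)\hat G(s)=P_n(Y^*>s)$. Therefore
\begin{equation}\label{eq:LY}
\hat S(t)=P_n(Y>t)\,\hat S_*(t^*)\big/P_n(Y^*>t^*).
\end{equation}
The middle factor is a series family by the case $d=1$ above. Both events in \eqref{eq:LY} contain $\cE$, so the other factors are series families by $Q(R)=1-Q(R^c)$ and $1/Q(R)=\sum_{m\ge0}Q(R^c)^m$. For independent censoring times, apply the same identity to each $\hat G_j$.
\end{proof}

We may take the kernels of $\phi_t$ to be symmetric. Termwise differentiation gives
\[
\phi_t^{(r)}(Q;x_1,\ldots,x_r)=\sum_{m\ge r}\frac{m!}{(m-r)!}\int g_{m,t}(x_1,\ldots,x_r,\cdot)\,dQ^{m-r}.
\]
On $\{Q(\cE)>\eta/4\}$ this series is dominated by $\sum_mm^rc_m(1-\eta/4)^{m-r}<\infty$, so the family is uniformly smooth there. Moreover, (a)--(c) imply
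\[
|g_{m,t}-g_{m,t'}|\le2c_m\sum_l1_{B(t,t')}(x_l)\prod_{l'\ne l}1_{\cE^c}(x_{l'}).
\]
Hence $|\phi_t^{(r)}-\phi_{t'}^{(r)}|\le K_r(Q+\sum_{l\le r}\delta_{x_l})(B(t,t'))$ on the same set.

From Section~\ref{A4} on, we replace $\phi_t(Q)$ by $\chi(Q(\cE))\phi_t(Q)$, where $\chi$ is $C^\infty$, equals one on $[\eta/2,1]$, and has compact support in $(\eta/4,2)$. This does not change $\psi_t$ or $\ddot\phi_t$ at $P$. If $n\ge8/\eta$ and $P_n(\cE)\ge3\eta/4$, it changes none of the $\hat\theta_i$ or $\hat\theta_i^{-j}$. By Hoeffding's inequality, the last condition fails with probability at most $\exp(-n\eta^2/8)$, which is negligible in all our theorems.

After this replacement, $\phi_t$, $\psi_t(\cdot\,;x)$ and $\ddot\phi_t(\cdot\,;x,x')$ are uniformly smooth on all probability measures, with bounds depending only on $d$ and $\eta$. Here we use $\ddot\phi_t(Q;x,x')=\{(\delta_x-Q)\otimes(\delta_{x'}-Q)\}\phi_t^{(2)}(Q;\cdot,\cdot)$. By the product rule the bound on differences in $t$ also persists. With $B=B(t,t')$, it gives
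\begin{equation}\label{eq:loc}
\begin{aligned}
|\psi_t(Q;x)-\psi_{t'}(Q;x)|&\le K\{Q(B)+1_B(x)\},\\
|\ddot\phi_t(Q;x,x')-\ddot\phi_{t'}(Q;x,x')|&\le K\{Q(B)+1_B(x)+1_B(x')\}.
\end{aligned}
\end{equation}
In particular, these functions are right-continuous in $t$, so suprema over $[0,\tau]$ are measurable.

\subsection{The conditional expectation of the influence function}\label{A3}
Let $P_{F,G}$ be the law of $X$ when $T\sim F$ and $C\sim G$ are independent.

\begin{lem}\label{lem:unb}
If $P_{F,G}(\cE)>0$, then $\phi_t(P_{F,G})=F(T>t)$. Consequently, under (C1),
\[
E[\psi_t(X)\mid T,Z]=1(T>t).
\]
\end{lem}

\begin{proof}
Consider the Dabrowska functional, and first let $F$ and $G$ be finitely supported. Then
\[
P_{F,G}\{R_{I,J}(s)\}=G(C_I\ge s)\,F(T_J>s_J,\ T_{I\setminus J}\ge s_{I\setminus J}).
\]
The exponents in \eqref{eq:dab} sum to zero over $J$, so the censoring factor cancels. The logarithm of what remains is the mixed difference of $\log F(T_I>\cdot)$ over a cell of the grid of marginal atoms of $F$. The sum over $s\in(0,t_I]$ telescopes to
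\begin{equation}\label{eq:tele}
\sum_{J\subseteq I}(-1)^{|I\setminus J|}\log F(T_J>t_J),
\end{equation}
in which the term $J=\emptyset$ is zero. By M\"obius inversion, the sum of \eqref{eq:tele} over $I$ is $\log F(T>t)$.

For general $F$ and $G$, let $F_N$ and $G_N$ be the empirical laws of independent samples of size $N$ from them. Each $\int g_{m,t}\,dP_{F_N,G_N}^m$ is a two-sample $V$-statistic with a bounded kernel, and so converges in probability to $\int g_{m,t}\,dP_{F,G}^m$. Likewise $P_{F_N,G_N}(\cE)\to P_{F,G}(\cE)>0$, so (b) controls the tail of the series. Hence $\phi_t(P_{F,G})$ is the limit in probability of $\phi_t(P_{F_N,G_N})=F_N(T>t)$, which is $F(T>t)$.

For the Lin and Ying functional, the case $d=1$ shows that the middle factor in \eqref{eq:LY} becomes $F(\max_jT_j>t^*)$. The censoring probabilities in the other two factors cancel, leaving $F(T>t)$. The version for independent censoring times is handled in the same way.

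Finally, $P_{F,G}$ is linear in $F$. For any $t_0\in(0,\infty)^d$ and $0\le u<1$, we therefore have
\[
\phi_t\big(P_{F,G}+u(P_{\delta_{t_0},G}-P_{F,G})\big)=(1-u)F(T>t)+u\,1(t_0>t).
\]
Differentiating at $u=0$ gives $P_{\delta_{t_0},G}\psi_t=1(t_0>t)$. Under (C1), $P_{\delta_{t_0},G}$ is the conditional law of $X$ given $T=t_0$ and $Z$.
\end{proof}

\subsection{Expansions of the pseudo-observations}\label{A4}
We first compare $\hat\theta_i(t)$ with $\psi_t(P_n;X_i)$, the infinitesimal jackknife pseudo-observation of \citet{PAO}. Superscripts on $P_n$ indicate deleted subjects.

\begin{lem}\label{lem:jack}
For every sample with $n\ge3$, every $t\in[0,\tau]$ and all $i\ne j$,
\[
|\hat\theta_i(t)-\psi_t(P_n;X_i)|\le K/n,\qquad |n\{\hat\theta_i(t)-\hat\theta_i^{-j}(t)\}-\ddot\phi_t(P_n;X_i,X_j)|\le K/n .
\]
\end{lem}

\begin{proof}
Fix $t$ and $x=X_i$. For $0\le\epsilon\le1$, write $Q_\epsilon=Q+\epsilon(\delta_x-Q)$ and define
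\[
H_\epsilon(Q)=\phi_t(Q)+\int_0^1(\delta_x-Q)\phi_t^{(1)}(Q_{u\epsilon};\cdot)\,du .
\]
Then $H_0(Q)=\psi_t(Q;x)$, and $H_\epsilon(Q)=\phi_t(Q)+\{\phi_t(Q_\epsilon)-\phi_t(Q)\}/\epsilon$ for $\epsilon>0$. Thus $\hat\theta_i=H_{1/n}(P_n^{-i})$ and $\hat\theta_i^{-j}=H_{1/(n-1)}(P_n^{-ij})$. The $H_\epsilon$ are uniformly smooth, with
\[
H_\epsilon^{(1)}(Q;w)=\phi_t^{(1)}(Q;w)+\int_0^1\big\{(1-u\epsilon)(\delta_x-Q)\phi_t^{(2)}(Q_{u\epsilon};\cdot,w)-\phi_t^{(1)}(Q_{u\epsilon};w)\big\}\,du.
\]
Hence $H_\epsilon(Q)$ and $\dot H_\epsilon(Q;w)$ are Lipschitz in $(\epsilon,Q)$. This proves the first bound. Since $P_n^{-i}-P_n^{-ij}=(\delta_{W_j}-P_n^{-ij})/(n-1)$, \eqref{eq:taylor} gives
\[
\hat\theta_i-\hat\theta_i^{-j}=\frac{\dot H_{1/n}(P_n^{-ij};X_j)}{n-1}+O(n^{-2})=\frac{\dot H_0(P_n;X_j)}{n}+O(n^{-2}),
\]
which is the second bound.
\end{proof}

To obtain uniformity in $t$, we partition $[0,\tau]$. Let $\omega(W)\ge1$ be integrable, and put $\nu(\cdot)=\sum_jE[\omega1(Y_j\in\cdot)]$. For $0<\epsilon\le1$, cut $[0,\infty)$ at the points where the distribution function of $\nu$ first reaches a multiple of $\epsilon$. This gives $O(1/\epsilon)$ pieces, each either a single point or an interval of $\nu$-mass at most $\epsilon$. Products of pieces divide $[0,\tau]$ into $O(\epsilon^{-d})$ \emph{cells}. For a cell $c$, let $B_c$ be the set of $x$ for which some $y_j$ lies in a side of $c$ that is not a single point. Then
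\begin{equation}\label{eq:cells}
B(t,t')\subseteq B_c\quad\text{for }t,t'\in c,\qquad E[\omega1_{B_c}]\le d\epsilon .
\end{equation}
Given two points $x,x'$, we can also cut at their $2d$ time coordinates, so that $x,x'\notin B_c$ for every $c$.

For a real function $a$ of the covariates, write $h_{a,t}(x)=E[a(Z)\ddot\phi_t(X,x)]$. Put $r_n=\sqrt{\log n/n}$.

\begin{lem}\label{lem:unif}
Assume (C1), and take suprema over $t\in[0,\tau]$. Then
\begin{equation}\label{eq:sup}
\max_{i\ne j}\sup_t\Big(|\hat\theta_i(t)-\psi_t(X_i)|+|n\{\hat\theta_i(t)-\hat\theta_i^{-j}(t)\}-\ddot\phi_t(X_i,X_j)|\Big)=O_P(r_n).
\end{equation}
Suppose further that $|a_\beta|\le L_0$ and $|a_\beta-a_{\beta'}|\le L_1|\beta-\beta'|$ for $\beta,\beta'\in\Theta$, where $EL_0^2+EL_1<\infty$. Then
\begin{equation}\label{eq:score}
\sup_{\beta,t}\Big|\frac1n\sum_ia_\beta(Z_i)\{\hat\theta_i(t)-\psi_t(X_i)\}-P_nh_{a_\beta,t}\Big|=O_P(n^{-3/4}\log n).
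\end{equation}
The bounds depend on $P$ only through $d$, $\eta$ and an upper bound for $EL_0^2+EL_1$.
\end{lem}

\begin{proof}
Use cells with $\omega=1$ and $\epsilon=1/n$. The count $nP_n(B_c)$ is binomial with mean at most $d$. Hence $Ee^{nP_n(B_c)}\le K$, and for every $\lambda>0$,
\begin{equation}\label{eq:bin}
P\{P_n(B_c)>\lambda\log n/n\}\le Kn^{-\lambda}.
\end{equation}

Fix $x,x'$ and cut at their coordinates as well. Let $\Psi_t(Q)$ be any of $\psi_t(Q;x)$, $\ddot\phi_t(Q;x,x')$ and $Q\ddot\phi_t(P;x,\cdot)$. By \eqref{eq:loc}, $\Psi_t(Q)$ varies by at most $K(P+Q)(B_c)$ over a cell $c$. At one point of each cell, apply the first bound in \eqref{eq:mom} with $q=(d+3)\log n$, together with Markov's inequality in the form $P(|H|>e\|H\|_q)\le e^{-q}$. A union bound over the $O(n^d)$ cells and \eqref{eq:bin} give
\begin{equation}\label{eq:grid}
P\Big(\sup_t|\Psi_t(P_n)-\Psi_t(P)|>Kr_n\Big)\le Kn^{-3},
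\end{equation}
uniformly in $x,x'$. Apply this to $P_n^{-ij}$, conditionally on $(X_i,X_j)=(x,x')$, and sum over the pairs $i\ne j$. Since $\|P_n-P_n^{-ij}\|\le4/n$, Lemma~\ref{lem:jack} yields \eqref{eq:sup}. The third choice of $\Psi_t$ is bounded and vanishes at $P$, so \eqref{eq:grid} also gives
\begin{equation}\label{eq:lin}
\sup_xE\sup_t|P_n\ddot\phi_t(x,\cdot)|\le Kr_n .
\end{equation}

By Lemma~\ref{lem:jack}, it suffices for \eqref{eq:score} to bound
\[
R_n(a,t)=P_n[a\{\psi_t(P_n;\cdot)-\psi_t\}]-P_nh_{a,t},
\]
which is linear in $a$. For bounded $a$, the smooth functional $Q\mapsto Q[a\psi_t(Q;\cdot)]$ has influence function $a\psi_t-P(a\psi_t)+h_{a,t}$ at $P$. Its remainder in \eqref{eq:mom} is exactly $R_n(a,t)$. Together with \eqref{eq:loc}, this gives
\begin{gather*}
\|R_n(a,t)\|_q\le K\|a\|_\infty\,q/n,\qquad |R_n(a,t)|\le K\|a\|_\infty,\\
|R_n(a,t)-R_n(a,t')|\le K\|a\|_\infty(P+P_n)(B(t,t')).
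\end{gather*}
Let $D=\{L_0\le n^{1/4},\,L_1\le n\}$. The function $a_\beta1_D$ is bounded by $n^{1/4}$, and it changes by at most $1/n$ when $\beta$ moves by $n^{-2}$. The cells and an $n^{-2}$-net of $\Theta$ form a grid of polynomial size. Taking $q=\lambda\log n$ with $\lambda$ large, and using \eqref{eq:bin}, we get
\[
\sup_{\beta,t}|R_n(a_\beta1_D,t)|=O_P(n^{-3/4}\log n).
\]
For the complementary part, $P(D^c)\le Kn^{-1/2}$, so $E[L_01_{D^c}]\le Kn^{-1/4}$ by the Cauchy--Schwarz inequality. Therefore \eqref{eq:sup}, Lemma~\ref{lem:jack} and \eqref{eq:lin} give
\begin{align*}
\sup_{\beta,t}|R_n(a_\beta1_{D^c},t)|&\le P_n(L_01_{D^c})\,O_P(r_n)+\int(L_01_{D^c})(z)\sup_t|P_n\ddot\phi_t(x,\cdot)|\,P(dx,dz)\\
&=O_P(n^{-1/4}r_n).\qedhere
\end{align*}
\end{proof}

\section{}
Here we prove Theorem~\ref{thm:main} and Corollary~\ref{cor}. We use the following consequence of the contraction principle, applied to the map $\beta\mapsto\beta+M^{-1}F(\beta)$. Suppose that $F$ is continuously differentiable on the closed ball of radius $\rho$ about $\beta^*$, and that
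\begin{equation}\label{eq:contr}
|\mathrm{Id}+M^{-1}\partial F|\le1/2\ \text{ on the ball},\qquad|M^{-1}F(\beta^*)|<\rho/2 .
\end{equation}
Then $F$ has exactly one zero $\beta_F$ in the ball, and $|\beta-\beta_F|\le2|M^{-1}F(\beta)|$ for every $\beta$ in the ball.

\subsection{Bracketing}
A class with finite $L^1$ bracketing numbers is Glivenko--Cantelli, and a class whose $L^2$ bracketing numbers grow polynomially is Donsker \citep[Theorems 19.4 and 19.5]{vdV}. Let $m_\epsilon(z)$ be the modulus of continuity in $\beta$ of $(A,A\mu)$ at scale $\epsilon$, and let $m'_\epsilon(z)$ be that of their derivatives. By (C2) and dominated convergence, $Em_\epsilon^2\to0$ and $Em'_\epsilon\to0$ as $\epsilon\to0$.

Take $\omega=1+L_0^2+L_1$ in \eqref{eq:cells}. Cover $\Theta\times[0,\tau]^k$ by $O(\epsilon^{-p-dk})$ sets, each the product of a set of diameter $\epsilon$ and $k$ cells. For one such set, let $B$ be the union of the $k$ sets $B_c$. By \eqref{eq:loc}, the oscillation of $\xi_{\beta,\bt}$ over this set is at most
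\begin{equation}\label{eq:osc}
K\{m_\epsilon+Em_\epsilon+(1+L_0)(E[\omega1_B]+1_B)\}.
\end{equation}
The $L^2(P)$ norm of \eqref{eq:osc} is at most $K(\|m_\epsilon\|_2+\sqrt\epsilon)$. So $\{\xi_{\beta,\bt}\}$ has finite $L^2$ bracketing numbers, and $\{\xi_{\beta,\bt}\xi_{\beta,\bt}^T\}$ is Glivenko--Cantelli. If $\cT$ is infinite, then $\|m_\epsilon\|_2\le K\epsilon\|L_1\|_2$, and the bracketing numbers are polynomial. Thus $\{\xi_\bt:\bt\in\cT\}$ is Donsker, whether $\cT$ is finite or infinite.

Similarly, the oscillation of $\partial[A(\beta,z)\{\psi_\bt(x)-\mu(\beta,z)\}]$ is at most $K\{m'_\epsilon+L_1(\epsilon+1_B)\}$. For fixed $x'$, after cutting at its coordinates, the oscillation of $A(\beta,z)\ddot\phi_\bt(x,x')$ is at most $K\{m_\epsilon+L_0(\epsilon+1_B)\}$. Both classes are therefore Glivenko--Cantelli.

\subsection{The regression estimate}
Lemma~\ref{lem:unb} and $P\ddot\phi_\bt(x,\cdot)=0$ give $P\xi_{\beta,\bt}=u_\bt(\beta)$, and so $P\xi_\bt=0$. Applying \eqref{eq:score} to the entries of $A$, and then the Donsker property, we obtain
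\begin{equation}\label{eq:U}
n^{-1}U_\bt(\beta_\bt^*)=P_n\xi_\bt+o_P(n^{-1/2})=O_P(n^{-1/2}),
\end{equation}
uniformly on $\cT$. By \eqref{eq:sup} and the Glivenko--Cantelli property, $n^{-1}\partial U_\bt(\beta)-\partial u_\bt(\beta)=o_P(1)$ uniformly in $(\beta,\bt)$. Also, $|\partial u_\bt(\beta)+M_\bt|\le KEm'_\rho$ when $|\beta-\beta_\bt^*|\le\rho$. Hence, for small $\rho$, the function $F=U_\bt/n$ satisfies \eqref{eq:contr} for all $\bt$ with probability tending to one. This gives existence, uniqueness and $\sup_\bt|\hat\beta_\bt-\beta_\bt^*|=O_P(n^{-1/2})$.

It follows that $n^{-1}\partial U_\bt=-M_\bt+o_P(1)$ on the segment from $\beta_\bt^*$ to $\hat\beta_\bt$, uniformly in $\bt$. Integrating along this segment and using \eqref{eq:U} proves the first part of \eqref{eq:main}. Weak convergence follows from the Donsker property and the boundedness of $M_\bt^{-1}$.

\subsection{The variance estimate}
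We have just shown that $\hat M_\bt-M_\bt=o_P(1)$ uniformly. Define
\[
\gamma_j=\sup_{\beta,\bt}\Big|\frac1n\sum_{i\ne j}A(\beta,Z_i)\ddot\phi_\bt(X_i,X_j)-\int A(\beta,z)\ddot\phi_\bt(x,X_j)\,P(dx,dz)\Big|.
\]
Conditionally on $X_1$, the Glivenko--Cantelli property gives $\gamma_1\to0$ in probability. Also $\gamma_1\le K(P_nL_0+EL_0)$, and the squares of these bounds are uniformly integrable. Hence $E[n^{-1}\sum_j\gamma_j^2]=E\gamma_1^2\to0$. On the event $\sup_\bt|\hat\beta_\bt-\beta_\bt^*|\le\epsilon$, \eqref{eq:xihat} and \eqref{eq:sup} give, uniformly in $j$,
\[
\sup_\bt|\hat\xi_{\bt,j}-\xi_\bt(W_j)|\le\{L_0(Z_j)+P_nL_0\}O_P(r_n)+\gamma_j+K\{m_\epsilon(Z_j)+Em_\epsilon\}.
\]
Letting $n\to\infty$ and then $\epsilon\to0$, we find that $n^{-1}\sum_j\sup_\bt|\hat\xi_{\bt,j}-\xi_\bt(W_j)|^2=o_P(1)$. Since $P_n\xi_\bt\xi_\bt^T\to\Sigma_\bt$ uniformly, the second part of \eqref{eq:main} follows. This proves Theorem~\ref{thm:main}.\qed

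\begin{proof}[Proof of Corollary~\ref{cor}]
Let $B=\bigcup_lB(t^l,t_0^l)$. The absence of atoms implies $E[\omega1_B]\to0$ as $\bt\to\bt_0$. By \eqref{eq:loc} and the continuity of $\beta^*_\bt$, we get $\xi_\bt\to\xi_{\bt_0}$ in $L^2(P)$, as in \eqref{eq:osc}, and $M_\bt\to M_{\bt_0}$. Asymptotic equicontinuity of the empirical process then gives $\sqrt nP_n(\xi_{\hat\bt}-\xi_{\bt_0})=o_P(1)$. Both claims now follow from \eqref{eq:main}.
\end{proof}

\section{}
\subsection{Proof of Theorem~\ref{thm:BE}}
We show that $\Lambda_n/\sqrt n$ is within $O(1/n)$ of a smooth functional of $P_n$, outside an event of probability $O(1/n)$. All constants depend only on the quantities listed in the theorem. By enlarging $K$, we may assume that $n$ is large. Define
\begin{align*}
u(\beta,Q)&=\int A(\beta,z)\{\psi(Q;x)-\mu(\beta,z)\}\,Q(dx,dz),\\
\xi(\beta,Q;x,z)&=A(\beta,z)\{\psi(Q;x)-\mu(\beta,z)\}+\int A(\beta,z')\ddot\phi(Q;x',x)\,Q(dx',dz'),
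\end{align*}
and $\Sigma(\beta,Q)=Q[\xi(\beta,Q;\cdot)\xi(\beta,Q;\cdot)^T]$. These functions are linear or quadratic in $(A,A\mu)$. So they and their $\beta$-derivatives are uniformly smooth in $Q$, and all their kernels have bounded $\beta$-derivatives of every order.

Choose $\rho\le\eta$ such that $|M^{-1}\{\partial u(\beta,Q)-\partial u(\beta^*,Q)\}|\le1/8$ for all $Q$ and all $|\beta-\beta^*|\le\rho$. Let $\Gamma(Q)$ be the vector of all entries of
\[
M^{-1}u(\beta^*,Q),\qquad\mathrm{Id}+M^{-1}\partial u(\beta^*,Q),\qquad\Sigma(\beta^*,Q)-\Sigma .
\]
It is smooth, and $\Gamma(P)=0$ by Lemma~\ref{lem:unb}. Let $\cN=\{Q:|\Gamma(Q)|<\gamma\}$, where $\gamma\le\min(1/8,\rho/4)$. For $Q\in\cN$, the function $u(\cdot,Q)$ satisfies \eqref{eq:contr}. It therefore has a unique zero $\beta(Q)$ in the ball, with $|\beta(Q)-\beta^*|\le2\gamma$ and $|(\partial u)^{-1}|\le2/\eta$.

Let $\Xi(\beta,Q)$ be $\beta$ itself, or $u$, or $\Sigma$, or any of their kernels or $\beta$-derivatives. The implicit function theorem along segments shows that $\Xi(\beta(Q),Q)$ has first kernel
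\[
\big[\Xi^{(1)}(\beta,Q;w)-\partial\Xi\,(\partial u)^{-1}u^{(1)}(\beta,Q;w)\big]_{\beta=\beta(Q)} .
\]
This is a polynomial in functions of the same kind and in the entries of $(\partial u)^{-1}$. By the formula for the derivative of an inverse matrix, so is the first kernel of $(\partial u)^{-1}$. By induction, all these functions are smooth on $\cN$. In particular, $\beta(Q)$ and
\[
\sigma^2(Q)=\big[v^T(\partial u)^{-1}\Sigma(\beta,Q)(\partial u)^{-T}v\big]_{\beta=\beta(Q)}
\]
are smooth on $\cN$. Since $|\sigma^2(Q)-v^T\Omega v|\le K\gamma$, we can fix $\gamma$ so that $\sigma^2\ge\eta/2$ on $\cN$.

Take a $C^\infty$ function $\chi$ that equals one on the ball of radius $\gamma/4$ and vanishes outside the ball of radius $\gamma/2$. By the cutoff rule,
\[
\Psi(Q)=\chi(\Gamma(Q))\,v^T\{\beta(Q)-\beta^*\}/\sigma(Q)
\]
is smooth. We have $\Psi(P)=0$ and $\dot\Psi(P;\cdot)=v^TM^{-1}\xi/\sigma(P)$, which has variance one. Thus \eqref{eq:be} applies to $\sqrt n\Psi(P_n)$.

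By \eqref{eq:mom}, the event $|\Gamma(P_n)|\le\gamma/4$ has probability at least $1-K/n$. By Lemma~\ref{lem:jack}, uniformly in $\beta$ and $j$, the quantities $U(\beta)/n$, $\partial U(\beta)/n$ and \eqref{eq:xihat} evaluated at $\beta$ are within $K/n$ of $u(\beta,P_n)$, $\partial u(\beta,P_n)$ and $\xi(\beta,P_n;W_j)$, respectively. On this event, therefore, $U/n$ satisfies \eqref{eq:contr}, and
\[
|\hat\beta-\beta(P_n)|\le K/n,\qquad|v^T\hat\Omega v-\sigma^2(P_n)|\le K/n .
\]
Hence $|\Lambda_n-\sqrt n\Psi(P_n)|\le Kn^{-1/2}$ on the same event. Since $\Phi$ is Lipschitz, the theorem follows.\qed

\subsection{Proof of Theorem~\ref{thm:p}}
The bounds of Appendix A are uniform in $P$, so they apply to triangular arrays. If $Eb(Z)^2=O(1)$, a second-moment bound on the Frobenius norm gives
\begin{equation}\label{eq:frob}
|(P_n-P)(bZZ^T)|=O_P(p/\sqrt n)=o_P(1).
\end{equation}
In particular, $|P_nZZ^T|=O_P(1)$. Write $H(\beta)=-\partial U(\beta)/n$. For fixed $\lambda$ and $|\beta-\beta^*|\le\lambda\sqrt{p/n}$, we have $\max_i|Z_i^T(\beta-\beta^*)|=O(p/\sqrt n)$. So \eqref{eq:frob} gives $H(\beta)=M+o_P(1)$ uniformly on this ball.

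Lemma~\ref{lem:jack} and \eqref{eq:mom}, applied to $P_n^{-i}$ conditionally on $X_i$, give $E\{\hat\theta_i-\psi(X_i)\}^2\le K/n$. By Lemma~\ref{lem:unb} and the Cauchy--Schwarz inequality,
\[
|U(\beta^*)/n|\le|P_n[Z\{\psi-\mu(\beta^*,Z)\}]|+|P_nZZ^T|^{1/2}O_P(n^{-1/2})=O_P(\sqrt{p/n}).
\]
The function $U$ is the gradient of $\sum_i\{\hat\theta_i\beta^TZ_i-\log(1+e^{\beta^TZ_i})\}$, which is strictly concave whenever $H(\beta^*)$ is nonsingular. For large $\lambda$, with limiting probability arbitrarily close to one, this function is smaller on the boundary of the ball than at its center. Hence $\hat\beta$ exists and is unique with probability tending to one, and $D=\hat\beta-\beta^*$ satisfies $|D|=O_P(\sqrt{p/n})$.

Put $w=M^{-1}v$. By Taylor's formula, \eqref{eq:frob} and the fourth-moment condition,
\[
|w^TU(\beta^*)/n-w^TH(\beta^*)D|\le D^TP_n(|w^TZ|ZZ^T)D=O_P(p/n).
\]
Also, $E|\{H(\beta^*)-M\}w|^2\le E[(w^TZ)^2|Z|^2]/n=O(p/n)$. Applying \eqref{eq:score} to the single function $a(z)=w^Tz$, we conclude that
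\[
v^TD=w^TU(\beta^*)/n+O_P(p/n)=P_nw^T\xi+o_P(n^{-1/2}).
\]
The variable $w^T\xi$ has mean zero, variance $v^T\Omega v\ge\eta$ and a bounded fourth moment. So Lyapunov's central limit theorem applies.

It remains to show that $v^T\hat\Omega v-v^T\Omega v=o_P(1)$. Let $\hat w=H(\hat\beta)^{-1}v$, so that $|\hat w-w|=o_P(1)$ and $v^T\hat\Omega v=n^{-1}\sum_j(\hat w^T\hat\xi_j)^2$. We measure errors by their root mean square over $j$. By Lemma~\ref{lem:jack}, replacing $\hat w$ by $w$ costs at most $K|P_nZZ^T|^{1/2}|\hat w-w|=o_P(1)$. By \eqref{eq:sup} and $\max_i|Z_i^TD|=o_P(1)$, replacing $w^T\hat\xi_j$ by
\[
a(Z_j)\{\psi(X_j)-\mu(\beta^*,Z_j)\}+\frac1n\sum_{i\ne j}a(Z_i)\ddot\phi(X_i,X_j)
\]
also costs $o_P(1)$. Conditioning on $W_j$ shows that the last display differs from $w^T\xi(W_j)$ by a variable with second moment $O(1/n)$. Finally, $P_n(w^T\xi)^2-v^T\Omega v=o_P(1)$ by Chebyshev's inequality.\qed

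\section{}
Here we prove Theorem~\ref{thm:sand}. The example contains a rare group of subjects who have zero weight in the equation for the slope, but who strongly affect the pseudo-observations of the other subjects.

\subsection{The distribution}
Let $0<\epsilon<1/6$ and $r=\epsilon^2$. Let $Z$ be uniform on $\{-1,0,1\}$. Given $Z=z$, let the pair $D=(D_1,D_2)$ equal $(1,1)$ with probability $(2+z)/4$, equal $(0,1)$ with probability $3\epsilon\,1(z=0)$, and equal $(1,0)$ otherwise. Let $R_1,R_2$ be Bernoulli$(r)$, and let $V_1,V_2,V_1',V_2'$ be uniform on $(0,1)$. These six variables are independent of each other and of $(D,Z)$. Set
\[
T_j=1+2D_j+V_j,\qquad C_j=4R_j+V_j',\qquad t=\tau=(2,2).
\]
Then $D_j=1(T_j>2)$ and $\Delta_j=R_j$. Also $S(t)=1/2$, $p_1:=P(D_1=1)=1-\epsilon$ and $p_2:=P(D_2=1)=1/2+\epsilon$.

The logistic model holds with $\beta^*=(0,\log3)$. At this value $A=\mu(1-\mu)(1,z)^T$, where $\mu(1-\mu)$ equals $3/16$ at $z=\pm1$ and $1/4$ at $z=0$. Hence $M$ is diagonal and nonsingular, (C1)--(C3) hold, and the second entry of $A$ is $3z/16$. By \eqref{eq:sup} and Theorem~\ref{thm:main}, the ordinary sandwich estimator of $\Omega$ converges to $M^{-1}E[AA^T(\psi-\mu)^2]M^{-1}$. With $h(x)=E[Z\ddot\phi(X,x)]$, the ratio in the theorem is therefore
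\begin{equation}\label{eq:ratio}
\frac{E\{Z(\psi-\mu)+h\}^2}{E\{Z(\psi-\mu)\}^2}.
\end{equation}

\subsection{The two variances}
For $s\in(1,2]^I$, we have $R_{I,J}(s)=\{R_j=1\text{ for all }j\in I\}\cap\{T_J>s_J,\,T_{I\setminus J}\ge s_{I\setminus J}\}$. No failures occur before time $1$. The product \eqref{eq:dab} thus telescopes as in \eqref{eq:tele}, and
\[
\phi(Q)=\frac{Q(R_1D_1)}{Q(R_1)}\cdot\frac{Q(R_2D_2)}{Q(R_2)}\cdot\frac{Q(R_1R_2D_1D_2)\,Q(R_1R_2)}{Q(R_1R_2D_1)\,Q(R_1R_2D_2)}.
\]
This holds for the functional before the cutoff, for all finitely supported $Q$ carried by the possible values of $X$ with $Q(\cE)>0$. The restriction to finite support is removed by sampling from $Q$ and using \eqref{eq:mom}.

Write the formula as $\prod_{l=1}^8(Qb_l)^{s_l}$, where the $b_l$ are the eight indicators and $s_l=\pm1$. Since $\sum_ls_l=0$,
\begin{equation}\label{eq:psi}
\psi(Q;x)=\phi(Q)\Big\{1+\sum_ls_l\frac{b_l(x)}{Qb_l}\Big\}.
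\end{equation}

We first bound the denominator of \eqref{eq:ratio}. If $Z\ne0$, then $D_1=1$. At $Q=P$, the four terms of the sum in \eqref{eq:psi} that contain $R_1R_2$ then add up to
\[
\frac{R_1R_2}{r^2}\Big\{D_2\Big(2-\frac1{p_2}\Big)+1-\frac1{p_1}\Big\}=O(\epsilon)\frac{R_1R_2}{r^2}.
\]
The other four terms are bounded by $K(R_1+R_2)/r$, with an absolute constant $K$. So the denominator is $O(1/r+\epsilon^2/r^2)=O(\epsilon^{-2})$. It is positive by Lemma~\ref{lem:unb}.

For the numerator, let $a_l=E(Z\mid b_l=1)$. Since $(R_1,R_2)$ is independent of $(D,Z)$ and $EZ=0$, we have $\sum_ls_la_l=E(Z\mid D_1D_2=1)=1/3$. By \eqref{eq:psi},
\[
E[Z\psi(Q;X)]=\phi(Q)\sum_ls_la_l\frac{Pb_l}{Qb_l}.
\]
Differentiating at $Q=P$ in the direction $\delta_x-P$ gives
\[
h(x)=\frac16+\frac12\sum_ls_l\Big(\frac13-a_l\Big)\frac{b_l(x)}{Pb_l}.
\]
Consider the event $\{R_1R_2=1,\,D=(0,1)\}$. It has probability $\epsilon r^2$, and $Z=0$ on it. Only two of the indicators containing $R_1R_2$ are nonzero there. The first is $R_1R_2$, for which $s_l=1$ and $a_l=0$. The second is $R_1R_2D_2$, for which $a_l=1/(6p_2)=1/3+O(\epsilon)$. The remaining terms are $O(1/r)$, so $h=\{1/6+O(\epsilon)\}r^{-2}$ on this event. The numerator of \eqref{eq:ratio} is therefore at least
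\[
\{1/36+O(\epsilon)\}\,\epsilon r^{-2}=\{1/36+O(\epsilon)\}\,\epsilon^{-3}.
\]

Thus \eqref{eq:ratio} is at least a positive constant times $1/\epsilon$, and it exceeds $\kappa$ for small $\epsilon$. By Theorem~\ref{thm:main}, the ordinary Wald interval with critical value $c$ then has limiting coverage less than $2\Phi(c/\sqrt\kappa)-1$. This tends to zero as $\kappa\to\infty$.\qed

\end{document}
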